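# A Short Convergence Proof Via the Empty Scene for a Corrected Tracking/Recognition Jump-Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given that the jump-diffusion sampler of Miller, Srivastava and Grenander converges in variation norm to its posterior from every initial law, once one factor in its track-deletion intensity is corrected. With the printed factor the conclusion is shown to fail whenever tracks can have length two. The hypotheses are those implicit in the original statement: a proper posterior with a continuously differentiable potential, a diffusion defined for all time, and bounded jump intensities built from the increments of a type-independent prior. Convergence follows from one inequality, which cancels mass at the scene containing no targets. No generator, irreducibility argument or ergodic theorem is used.

## 1 Introduction

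This note concerns the random sampler used by Miller, Srivastava and Grenander [1] to estimate an unknown number of target tracks. Its state is a scene, that is, a finite list of tracks. A Langevin diffusion adjusts positions and orientations, while jumps create and delete tracks, lengthen and shorten them, and change target types. Theorem 1 of [1] asserts that the law of the sampler converges in variation norm to the posterior $\mu$.

Our proof rests on one observation. *The empty scene is a single point, and every scene can be reduced to it by deletions.* The positive and negative parts of the difference between the current law and $\mu$ therefore both send mass to this point, where it cancels. Invariance of $\mu$ prevents the cancellation from dying out while a discrepancy remains. We never have to show that the process can reach any other scene.

The published statement needs one correction. Its track-deletion intensity is divided by the number of unit-length tracks, whereas balance with the births requires the number of all tracks. The calculation in [1] is written out only for segment moves, where the difference does not appear. We prove the theorem with this factor corrected, under the assumptions of Sections 2 and 3, and show that it fails otherwise.

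The argument in [1] follows Grenander and Miller [2]. It checks a stationarity identity for the generator on a class of test functions, and relies on that class being large enough to characterize invariance. For the diffusion on the torus and for irreducibility it refers to a report of Amit and Miller [3], which we know only through [1]. A general ergodic theorem is then needed to obtain convergence. Direct proofs of such theorems are now available from Kulik and Scheutzow [4] and Forré [5], but their hypotheses, invariance included, must still be verified for the sampler. For the closely related birth-death-move processes, Lavancier, Le Guével and Manent [6] use Feller properties and a coupling with an integer-valued birth-death process. They obtain geometric rates under further conditions on the intensities. We need neither device, and obtain no rate.

Each ingredient below has a precedent. The use of the empty configuration goes back to Preston [7] and is central to [6]. The cancellation is Doeblin's. Making it uniform by comparing the initial law with a multiple of $\mu$ is the mechanism of [5, Section 3], the closest work to our Lemma 3; at an atom, its truncation, overlap and iteration steps reduce to one inequality. Proving reversibility of a gradient diffusion by Girsanov's formula is classical (see, for example, [8]). The balance calculation is that of [1], in the measure form of Green [9]. Our contribution is to combine these into a complete proof whose only non-elementary inputs are Itô's formula, Itô's isometry and Girsanov's theorem for bounded drift.

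Section 2 sets up the scenes and the posterior. Section 3 defines the process and states the theorem, and Section 4 treats the printed intensity. The Appendix contains the whole proof.

## 2 Scenes and the Bayesian Posterior

**Parameter space:** A *segment* is an orientation and a position, an element of $\mathcal X_0=\mathbb T^3\times\Omega$. In [1], $\Omega=\mathbb R^3$. We allow any nonempty open subset, so that positions with undefined bearing may be left out. A *track* consists of a type from a finite alphabet $\mathcal A$, a nonempty run of consecutive sample times in $\{1,\dots,J\}$, and one segment for each of these times.

A *scene* $x$ is an ordered list of $M(x)\ge0$ tracks, with $n(x)$ segments in all. Fixing the types and runs gives a *subspace*, a copy of $\mathcal X_0^n$. The space $\mathcal X$ is the countable disjoint union of these subspaces. Write $o$ for the empty scene, and $dx$ for Lebesgue measure on each subspace, with unit mass at $o$.

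There are two kinds of *birth* $x\mapsto x'=x\oplus_j y$:

- a track birth inserts a unit-length track $y$ at place $j\le M(x)+1$;
- a segment birth appends a segment $y$ to track $j\le M(x)$, provided that track ends before time $J$.

A *death* is the inverse of a birth. The measure $dy$ is Lebesgue measure times counting measure on any discrete labels of $y$.

**Posterior:** With $L$ the data potential and $P$ the prior potential, both finite and measurable,

$$\mu(dx)=\mathcal Z^{-1}e^{-H(x)}\,dx,\qquad H=L+P. \tag{1}$$

The sensor and flight models enter only through the following assumptions.

**(A1)** $\mathcal Z<\infty$, and $H$ is continuously differentiable on each subspace.

**(A2)** $P$ does not depend on target types. For each kind of birth and each admissible $x,j$, the normalizer

$$Z=\int e^{-[P(x\oplus_j y)-P(x)]}\,dy \tag{2}$$

of the conditional prior of $y$ is finite and at least a fixed $z>0$.

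Assumption (A1) gives meaning to the posterior and the drift in [1, Eqns. 12, 17, 18]. As for (A2), types enter the prior of [1, Eqn. 11] only through $\log|\mathcal A|$, and the Appendix of [1] identifies conditional prior potentials with increments of $P$. The normalizers are written there as two constants, $Z_T(1)$ and $Z_S(1)$. Here they may also depend on $x$ and $j$.

## 3 Random Sampling Via Jump-Diffusion

### 3.1 The jump process.

Put $\alpha(x,x')=e^{-[L(x')-L(x)]_+}$. For a birth $x'=x\oplus_j y$ of either kind, with normalizer $Z$, the birth and its inverse have intensities

$$x\to x':\qquad \frac{\alpha(x,x')}{5M(x')}\,\frac{e^{-[P(x')-P(x)]}}{Z}\,dy, \tag{3}$$

$$x'\to x:\qquad \frac{\alpha(x',x)}{5M(x')}\,\frac1Z. \tag{4}$$

If $x'$ differs from $x$ only in the type of one track, the intensity is

$$x\to x':\qquad \frac{\alpha(x,x')}{5M(x)}. \tag{5}$$

These are the five intensities of [1, Eqn. 19], except that for track deaths [1] has $M_1(x')$, the number of unit-length tracks, in place of $M(x')$.

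Summing over the available moves gives the jump measure $q(x,dx')$. Each kind of birth contributes at most $1/5$ to its mass, each kind of death at most $1/(5z)$, and type changes at most $|\mathcal A|/5$. Fix any $\lambda>1/5$ with $q(x,\mathcal X)\le\lambda$ for all $x$, and define the Markov kernel

$$K(x,\cdot)=\frac{q(x,\cdot)}{\lambda}+\Big(1-\frac{q(x,\mathcal X)}{\lambda}\Big)\delta_x. \tag{6}$$

Jumps with measure $q$ are produced by the usual thinning construction. An independent Poisson clock of rate $\lambda$ rings at times $s_1<s_2<\cdots$, and at each ring the state is updated by $K$. As in [1, Section 4.3], the times $s_i$ include those of rejected moves.

### 3.2 The diffusion process.

Between rings the state moves within its subspace according to

$$dX(s)=-\tfrac12\nabla H(X(s))\,ds+dW(s), \tag{7}$$

where $W$ is a standard Wiener process and angles are read modulo $2\pi$. This is the pair of equations [1, Eqns. 17, 18]. At $o$ the state rests. We use the variation norm $\|\nu-\mu\|=\sup_B|\nu(B)-\mu(B)|$.

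**Theorem 1** *Assume (A1) and (A2). IF*

1. *between rings $X(s)$ follows a diffusion which, from every starting point, solves (7) in its subspace for all time, and*
2. *its jumps have the intensities (3)–(5),*

*THEN for every initial law, the law of $X(s_i)$ as $i\to\infty$ and the law of $X(s)$ as $s\to\infty$ both converge to $\mu$ in variation norm.*

**Proof:** See the Appendix.

Here a diffusion means a time-homogeneous Markov process with continuous paths. Its existence is a hypothesis, as it is in [1], and no Lipschitz or growth condition is placed on $\nabla H$. The second limit covers every deterministic sequence of sampling times tending to infinity.

## 4 The Printed Deletion Intensity

**Proposition 1** *Assume (A1), (A2), property 1 of Theorem 1, and $J\ge2$. If track deaths use $M_1(x')$ in place of $M(x')$ in (4), then both limits of Theorem 1 fail for every initial law.*

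**Proof:** Let $\tilde K$ be the resulting kernel (6), with $\lambda$ bounding its intensities, and let $F=\{M\le1\}$. Since $M_1\le M$, the change only increases track-deletion intensities, so $\tilde K(x,F)\ge K(x,F)$ for all $x$. The inequality is strict on scenes with two tracks, of lengths one and two, and these have positive posterior mass. By Lemma 2 below,

$$\mu\tilde K(F)=\mu(F)+c,\qquad c>0.$$

The diffusion preserves $M$ and, by Lemma 1, preserves $\mu$. Started from $\mu$, the process therefore lies in $F$ with probability $\mu(F)+c$ at time $s_1$. Conditioning on the number of rings gives probability $\mu(F)+\lambda cs+O(s^2)$ at a small time $s$. So $\mu$ is invariant for neither transition kernel. But a limit in variation norm of the iterates $\nu T^i$ of a kernel $T$ must be invariant for $T$. ∎

**Remark:** The correction can also be read as a choice of normalization. Keep every printed formula, but multiply the unnormalized conditional prior of a new track, and hence its normalizer, by $(M(x)+1)/(M_1(x)+1)$. The conditional prior density is unchanged, and the printed deletion intensity becomes (4).

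## 5 Appendix

**Proof of Theorem 1:** We show (i) that the diffusion and the jumps each preserve $\mu$, and (ii) that access to $o$ then forces convergence.

### Part (i): Invariance

Let $D_u$ be the transition kernel of the diffusion over time $u$. Let $\mathbb W_x$ be the law of Brownian motion $(\omega_s)_{0\le s\le u}$ on $G=\mathbb T^{3n}\times\mathbb R^{3n}$, started at $x$. Stochastic integrals are computed on the lifted path in $\mathbb R^{6n}$.

We use Girsanov's theorem [10, Section 3.5] in the following form. Suppose a process starts at $x$ and solves $dX=b(X)\,ds+dW$ until it leaves an open set $V$, with $b$ bounded and continuous. Then, on the paths that stay in $V$ during $[0,u]$, its law has density

$$\exp\Big(\int_0^u b(\omega_s)\cdot d\omega_s-\frac12\int_0^u|b(\omega_s)|^2\,ds\Big) \tag{8}$$

with respect to $\mathbb W_x$. This is the bounded-drift theorem, applied with the drift switched off at the exit time.

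**Lemma 1** *For $u>0$, we have $\mu D_u=\mu$, and $D_u(x,\cdot)\ll\mu$ for every $x$.*

**Proof:** It suffices to treat one subspace $E$. If $n=0$, it is a point of positive mass and both claims are clear. Otherwise $E$ is open in $G$. Since the heat kernel is symmetric, the measure $\mathbb W=\int_G\mathbb W_x\,dx$ is invariant under the time reversal $\omega_s\mapsto\omega_{u-s}$.

For compactly supported $h\in C^1(G)$, put

$$F_h(\omega)=h(\omega_0)+\frac12\int_0^u\nabla h(\omega_s)\cdot d\omega_s.$$

If $h$ is smooth, Itô's formula gives

$$F_h(\omega)=\frac{h(\omega_0)+h(\omega_u)}2-\frac14\int_0^u\Delta h(\omega_s)\,ds,$$

so $F_h$ is unchanged by reversal, $\mathbb W$-almost everywhere. This extends to $C^1$ functions by mollification, because Itô's isometry gives $\int F_h^2\,d\mathbb W=\int_G(h^2+\frac u4|\nabla h|^2)\,dx$.

Let $Q_x$ be the path law of the diffusion from $x$, and $Q=\int_E Q_x\,e^{-H(x)}dx$. Take an open set $V$ with compact closure in $E$, and $h$ as above with $h=H$ on $V$. On the paths that stay in $V$, (8) shows that $Q_x\ll\mathbb W_x$ and

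$$\frac{dQ}{d\mathbb W}=\exp\Big(-F_h(\omega)-\frac18\int_0^u|\nabla h(\omega_s)|^2\,ds\Big).$$

Both this density and this set of paths are unchanged by reversal.

Now let $V$ increase to $E$. Each path of the diffusion has compact range in $E$, so it stays in some $V$. Hence $Q$ is invariant under reversal, and its two endpoints have the same distribution. This is the first claim. Also $Q_x\ll\mathbb W_x$, so $D_u(x,\cdot)$ has a Lebesgue density. As $e^{-H}>0$, the second claim follows. ∎

**Lemma 2** *$\mu K=\mu$.*

**Proof:** Multiply the density in (3) by $e^{-H(x)}$, or (4) by $e^{-H(x')}$. In both cases the result is

$$\frac{e^{-\max\{L(x),L(x')\}-P(x')}}{5M(x')\,Z}.$$

For fixed $j$ and kind of birth, $(x,y)\mapsto x'=x\oplus_j y$ is a bijection onto the scenes admitting the inverse death. It only rearranges coordinates, so $dx\,dy=dx'$. Thus each birth balances its death.

A type change also preserves $dx$. Multiplying (5) by $e^{-H(x)}$ gives $e^{-\max\{L(x),L(x')\}-P(x)}/(5M(x))$, which is symmetric in $x,x'$ by (A2).

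The remaining term of (6) lies on the diagonal. So $\mu(dx)K(x,dx')$ is a symmetric measure, and its marginals $\mu$ and $\mu K$ agree. ∎

### Part (ii): Cancellation at the empty scene

**Lemma 3** *Let $T$ be a Markov kernel with $\mu T=\mu$ and $T^m(x,\{o\})>0$ whenever $m\ge n(x)$. Then $d_i=\|\nu T^i-\mu\|\to0$ for every probability measure $\nu\ll\mu$.*

**Proof:** Fix $\eta>0$. Truncating $d\nu/d\mu$ at a large level $C\ge1$ bounds $\nu$ by $C\mu$ plus a measure of mass at most $\eta$. Applying $T^i$ gives

$$\nu T^i(B)\le C\mu(B)+\eta\qquad\text{for all } i \text{ and all measurable } B. \tag{9}$$

Choose $m\ge1$ with $\mu(n>m)<\eta/C$. As $\varepsilon\downarrow0$, the set $B=\{x:T^m(x,\{o\})<\varepsilon\}$ decreases to a subset of $\{n>m\}$. So we may fix $\varepsilon>0$ with $\mu(B)<\eta/C$.

The positive and negative parts $\rho_\pm$ of $\nu T^i-\mu$ each have mass $d_i$. Since $\rho_+\le\nu T^i$ and $\rho_-\le\mu$, each gives $B$ mass at most $2\eta$, by (9). Hence $\rho_+T^m$ and $\rho_-T^m$ each place mass at least $\varepsilon(d_i-2\eta)_+$ at $o$. This common mass cancels in their difference, which is $\nu T^{i+m}-\mu$. Therefore

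$$d_{i+m}\le d_i-\varepsilon\,(d_i-2\eta)_+. \tag{10}$$

Markov kernels do not increase the variation norm, so $d_i$ decreases to a limit. By (10) the limit is at most $2\eta$, and $\eta$ was arbitrary. ∎

**Completion of the proof:** Condition on the clock. The transition from time $0$ to any later time is then a finite product $\Pi=D_{u_1}KD_{u_2}K\cdots$, with $u_1>0$ and one factor $K$ per ring. Every such product has three properties.

(a) *$\mu\Pi=\mu$.* This follows from Lemmas 1 and 2.

(b) *$\nu\Pi\ll\mu$ for every initial law $\nu$.* Indeed $\nu D_{u_1}\ll\mu$ by Lemma 1, and a kernel preserving $\mu$ preserves absolute continuity with respect to $\mu$.

(c) *$\Pi(x,\{o\})>0$ if $\Pi$ has at least $n(x)$ factors $K$.* In a nonempty scene the first track can be shortened or deleted, so $K$ lowers $n$ by one with positive probability. Also $K(o,\{o\})>0$, since $q(o,\mathcal X)\le1/5<\lambda$. The diffusion leaves $n$ unchanged, so (c) follows by induction on the number of factors.

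Let $T$ be either the transition kernel from time $0$ to $s_1$, or that from time $0$ to $1$. Then $T^m$ is an average of products $\Pi$. They have exactly $m$ factors $K$ in the first case, and at least $m$ with positive probability in the second. By (a) and (c), $T$ satisfies the hypotheses of Lemma 3. By (b), the lemma applies to $\nu T$ for every initial law $\nu$.

Thus the laws of $X(s_i)$ and $X(i)$ converge to $\mu$. Finally, by (a), the distance to $\mu$ at time $s$ is at most the distance at time $\lfloor s\rfloor$.

Q.E.D.

**Remark:** The formulas of [1] can also be read as allowing a segment death to leave a track with no segments, with the inverse birth available. The proof covers that reading. In Lemma 3 and in (c), replace $n(x)$ by $\sum_k(1+|n^{(k)}-1|)$, where $n^{(k)}$ is the length of track $k$. This quantity vanishes only at $o$. Any other scene can lower it by one, by deleting a unit track, shortening a longer one, or adding a segment to an empty one.
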